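\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,braket,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\oP}{\overline{\mathcal{P}}}
\newcommand{\ev}{\mathbf{e}}

\begin{document}

\title{Universal Approximation by Cascades of Quantum Two-level Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A row of two-level atoms coupled to one unidirectional bosonic channel is the simplest nonlinear quantum network. We determine which input-output maps such cascades can approximate, in the lossless Markovian model with freely chosen transition frequencies. Ground-state atoms of a common linewidth are known to form an integrable system. We prove that any two distinct linewidths are universal: every unitary operator on Fock space that fixes the vacuum, conserves photon number and commutes with time shifts is, up to delays, a strong limit of scattering operators of such cascades. No drive, modulation, measurement, linear optical element or second channel is needed. If the linewidths are also free and the atoms may start in any pure product state, then the channels that can be approximated on a finite time interval, with no delay, are exactly the causal ones. These include the input-output maps of all $n$-level systems with one accessible field. Both results are density theorems and give no bound on the number of atoms.
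\end{abstract}

\section{Introduction}\label{sec:intro}

Quantum input-output systems are the components from which coherent controllers and photonic processors are assembled. Linear quantum systems admit two kinds of structural decomposition. The Kalman decomposition \cite{ZGPG18} sorts the variables inside a system. Network synthesis \cite{NJD09} breaks the system into elementary devices. In particular, every passive linear transfer function, and a generic active one, is realized by a pure cascade of one-mode oscillators \cite{N10,P11,NGP16}. Zhang and Petersen \cite{ZP20} obtained a decomposition of the first kind for two-level systems and proposed $n$-level systems as the next step; see \cite{GZP26} for a recent treatment. The question of the second kind is whether two-level systems are themselves sufficient building blocks for the nonlinear theory.

There are reasons to expect a negative answer. A cascade has no feedback, and each of its components stores a single excitation. When the atoms have equal linewidths, the cascade is solvable by the Bethe ansatz and preserves its multi-photon bound states, however long it is \cite{RY84,MCC20}. Moreover, a nonlinear phase shift between travelling photons is normally accompanied by spectral entanglement \cite{S06,XRF13}. Proposals for high-fidelity two-photon gates therefore use additional structure: repeated mode projection \cite{CCS13}, counter-propagating photons \cite{BC16,KG19}, three-level emitters \cite{SLS22}, two waveguide modes \cite{LVR25}, or dispersion together with temporal modulation \cite{PCM26}. High-fidelity photon sorting by two emitters has been found by numerical pulse optimization \cite{YLP22}. These works treat particular few-photon tasks. We are not aware of an earlier description of the full range of a cascade.

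This paper gives such a description in two settings. In both, the atoms are lossless and Markovian, there is one channel, and the transition frequencies are unrestricted.

The main result, Theorem \ref{thm:passive}, concerns undriven atoms in their ground states. Their scattering operators fix the vacuum and conserve photon number and total frequency. The theorem says that, as soon as two different linewidths are available, every unitary operator with these properties can be approximated on any compact set of input states, up to a delay. With one linewidth this fails. Ideal Kerr gates, quantum non-demolition (QND) photon counting and entire quantum circuits are special cases.

Theorem \ref{thm:general} allows arbitrary linewidths and pure product initial states. On a finite time interval, a quantum channel is then a pointwise limit of cascades if and only if it is causal. Thus the input-output map of every $n$-level system with one accessible field decomposes approximately into two-level systems.

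The key step for Theorem \ref{thm:passive} is a cancellation. A far-detuned atom of linewidth $\gamma$ and frequency $\omega$ produces dispersion proportional to $\gamma/\omega^3$ and a contact interaction proportional to $\gamma^2/\omega^3$. Two species placed on opposite sides of the signal can cancel the second effect and retain the first. The resulting linear dispersion is used to isolate tunable two-photon interactions, and these generate all conserving operations.

Several ingredients are borrowed. The use of commutators follows the universality results for finitely many modes in \cite{LB99,OZ17}, and the accumulation of weak scattering events appears in \cite{CCS13}. The cancellation is justified by a perturbed test function argument in the style of \cite{K69}. The proof of Theorem \ref{thm:general} uses the absorption of rising exponential pulses \cite{SAL09}, Zeno gates \cite{FJP04}, the qubit approximation of Fock space \cite{AP06}, and the sequential realization of causal channels \cite{KW05,CDP09}.

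Section \ref{sec:pre} collects two facts about semigroups of contractions, and Section \ref{sec:setup} describes the model. Ground-state atoms are treated in Section \ref{sec:special} and general product states in Section \ref{sec:general}. Examples are given in Section \ref{sec:example} and open questions in Section \ref{sec:con}. The longer proofs are in the appendices.

{\it Notation.} We write $\imath=\sqrt{-1}$ and use $^\ast$ for conjugates and adjoints. The Fock space over $L^2(\R)$ is $\F=\bigoplus_{n\ge0}\F_n$, where $\F_n$ consists of the symmetric $L^2$ functions of $n$ times. The Fock space of a time interval $\Delta$ is $\F(\Delta)$. The vacuum is $\Omega$, the number operator is $N$, exponential vectors are $\ev(f)$, and $\Gamma(X)=\bigoplus_nX^{\otimes n}$. The Fourier transform is $\hat f(k)=(2\pi)^{-1/2}\int e^{\imath kt}f(t)dt$. A function of the frequencies $k_i$ also denotes the corresponding Fourier multiplier. The total frequency is $E=\sum_ik_i$, so that $D_\tau=e^{\imath\tau E}$ is the delay by $\tau$. For a wave function $f$, the norm $\|f\|_\infty$ is taken in the time domain. A {\it test function} is a function whose Fourier transform is smooth and compactly supported.

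\section{Semigroups of contractions}\label{sec:pre}

Let $\cP$ be a set of contractions on a Hilbert space which contains $I$ and is closed under multiplication. Let $\oP$ be its closed {\it convex} hull in the weak operator topology. Define
\[
\mathfrak c\triangleq\{A\text{ bounded}:\ e^{sA}\in\oP\text{ for all }s\ge0\},\qquad
\mathfrak l\triangleq\mathfrak c\cap(-\mathfrak c).
\]
The elements of $\mathfrak l$ are skew-adjoint. The following two lemmas rest on standard arguments. The first shows that averages and weak limits may be used freely, provided that the final result is isometric.

\begin{lemma}\label{lem:hull}
The set $\oP$ is weakly compact and closed under multiplication. Suppose that $V\in\oP$ satisfies $\|V\psi_j\|=\|\psi_j\|$ for finitely many vectors $\psi_j$. Then for every $\epsilon>0$ there is $P\in\cP$ such that $\|P\psi_j-V\psi_j\|<\epsilon$ for all $j$.
\end{lemma}

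\textbf{Proof.} The unit ball is weakly compact and multiplication is separately weakly continuous. This gives the first assertion. For $P\in\cP$,
\[
\sum_j\|P\psi_j-V\psi_j\|^2\le2\sum_j{\rm Re}\langle V\psi_j,(V-P)\psi_j\rangle .
\]
The right-hand side is affine and weakly continuous in $P$, so it has the same infimum on $\cP$ as on $\oP$. It vanishes at $P=V$. $\blacksquare$

\begin{lemma}\label{lem:lie}
If $F_\epsilon\in\oP$ and $F_\epsilon=I+\epsilon A+o(\epsilon)$ in norm as $\epsilon\downarrow0$, then $A\in\mathfrak c$. The set $\mathfrak c$ is a weak-$*$ closed convex cone, and $\mathfrak l$ is a weak-$*$ closed real Lie algebra.
\end{lemma}

\textbf{Proof.} The first assertion follows from $F_\epsilon^{\lfloor s/\epsilon\rfloor}\to e^{sA}$. Applied to $e^{\epsilon A}e^{\epsilon B}$ and to $e^{\sqrt\epsilon A}e^{\sqrt\epsilon B}e^{-\sqrt\epsilon A}e^{-\sqrt\epsilon B}$, it gives the algebraic properties. The exponential map is strongly continuous on balls. Hence the intersection of $\mathfrak c$ with a closed ball is strongly closed and, being convex and bounded, weak-$*$ closed. The Krein--\v Smulian theorem finishes the proof. $\blacksquare$

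\section{An input-output model of cascaded two-level systems}\label{sec:setup}

Let $\sigma_-=\ket0\bra1$ and $\sigma_+=\ket1\bra0$. An {\it atom} of linewidth $\gamma>0$ and frequency $\omega\in\R$ is the two-level system
\[
L=\sqrt\gamma\,\sigma_-,\qquad H=\omega\sigma_+\sigma_- .
\]
Frequencies are measured from a carrier and may be negative. Put $z\triangleq\gamma/2+\imath\omega$. The joint unitary evolution of the atom and the field satisfies
\begin{equation}\label{eq:HP}
dU(t,s)=\{L\,dB^\ast(t)-L^\ast dB(t)-z\sigma_+\sigma_-\,dt\}U(t,s),\qquad U(s,s)=I,
\end{equation}
where $B$ is the annihilation process \cite{P92}. Equivalently, $\langle\ev(g),U(t,s)\ev(f)\rangle=e^{\langle g,f\rangle}X(t)$, where the $2\times2$ matrix $X$ solves
\begin{equation}\label{eq:ode}
\dot X=\{g(t)^\ast L-f(t)L^\ast-z\sigma_+\sigma_-\}X,\qquad X(s)=I .
\end{equation}
A {\it cascade} is a series product \cite{GJ09} of finitely many atoms. Its evolution is $U_l(t,s)\cdots U_1(t,s)$, where $U_j$ acts on the $j$th atom and on the common field. A matrix element of this operator between product states of the atoms is therefore a product of one-atom matrix elements.

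For $t\in\R^m$ and $\ell\in(0,\infty)^m$, put $|\ell|=\sum_j\ell_j$. Let $\chi(t,\ell)$ be $1$ if the intervals $(t_j-\ell_j,t_j)$ are pairwise disjoint, and $0$ otherwise. Define $K_0=1$ and the bounded operators
\begin{equation}\label{eq:K}
(K_m\psi)(t)\triangleq(-\gamma)^m\int e^{-z|\ell|}\chi(t,\ell)\,\psi(t-\ell)\,d\ell .
\end{equation}
For $J\subset\{1,\dots,n\}$, let $K^J$ be $K_{|J|}$ acting on the variables indexed by $J$. The {\it scattering operator} of the atom is given on $\F_n$ by
\begin{equation}\label{eq:S}
S_{\gamma,\omega}\triangleq\sum_{J\subset\{1,\dots,n\}}K^J .
\end{equation}
Indeed, iteration of Eq. \eqref{eq:ode} gives
\begin{equation}\label{eq:dyson}
\bra0X(t)\ket0=\sum_{m\ge0}(-\gamma)^m\int_{s<s_1<t_1<\dots<s_m<t_m<t}\ \prod_{j=1}^m g(t_j)^\ast e^{-z(t_j-s_j)}f(s_j)\,ds_j\,dt_j .
\end{equation}
Thus $\bra0U(t,s)\ket0$ is the operator \eqref{eq:S} with all the intervals confined to $[s,t]$. It converges strongly to $S_{\gamma,\omega}$ as $s\to-\infty$ and $t\to\infty$. The limit is isometric, because the excited amplitude decays as $e^{-\gamma t/2}$ once a compactly supported input has passed. The scattering operator of a cascade of ground-state atoms is the product of the operators \eqref{eq:S}.

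On $\F_1$ the atom acts by the unimodular transfer function
\begin{equation}\label{eq:G}
G(k)=1-\gamma r(k)=\frac{k-\omega-\imath\gamma/2}{k-\omega+\imath\gamma/2}=-\frac{r(k)}{r(k)^\ast},\qquad r(k)\triangleq\frac1{z-\imath k}.
\end{equation}
Replacing $\chi$ by $1$ in Eq. \eqref{eq:S} would give the linear system $\Gamma(G)$. To separate the nonlinear part, let $C_m$ be the operator \eqref{eq:K} with $\chi$ replaced by
\[
\chi^c\triangleq\sum_{J\subset\{1,\dots,m\}}(-1)^{m-|J|}\chi_J ,
\]
where $\chi_J$ requires only the intervals indexed by $J$ to be disjoint. Then $C_0=1$ and $C_1=0$, and inclusion-exclusion gives
\begin{equation}\label{eq:cluster}
S_{\gamma,\omega}=\sum_JC^J\otimes G^{\otimes J^c}.
\end{equation}
The second formula in the next lemma is the known two-photon amplitude \cite{SF07}.

\begin{lemma}\label{lem:C}
For $m\ge2$ there is a constant $c$ such that
\begin{equation}\label{eq:sup}
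\|C_m(f_1\otimes\dots\otimes f_m)\|\le c\,\|f_1\|_\infty\|f_2\|\cdots\|f_m\|,
\end{equation}
and likewise with any other factor in the role of $f_1$. Moreover, with $E=k_1+k_2$,
\begin{equation}\label{eq:C2}
\widehat{C_2\psi}(k_1,k_2)=-\frac{\gamma^2}{2\pi}(2z-\imath E)\,r(k_1)r(k_2)\int r(q)r(E-q)\hat\psi(q,E-q)\,dq .
\end{equation}
\end{lemma}

\textbf{Proof.} If the first interval meets no other, the terms of $\chi^c$ cancel in pairs. So $\chi^c$ vanishes unless $|t_1-t_j|\le|\ell|$ for some $j\ge2$. For fixed $\ell$, the $L^2(dt)$ norm of the integrand is therefore at most a constant times $e^{-\gamma|\ell|/2}|\ell|^{1/2}\|f_1\|_\infty\prod_{j\ge2}\|f_j\|$. Integration over $\ell$ gives \eqref{eq:sup}.

Two intervals $(s_1,t_1)$ and $(s_2,t_2)$ meet exactly when $\max s_j<t_\circ\triangleq\min t_j$. Hence
\[
(C_2\psi)(t_1,t_2)=-\gamma^2e^{-z|t_1-t_2|}\,\big((r\otimes r)\psi\big)(t_\circ,t_\circ).
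\]
Taking the Fourier transform and using $r(k_1)+r(k_2)=(2z-\imath E)r(k_1)r(k_2)$ gives \eqref{eq:C2}. $\blacksquare$

We can now define the two classes of targets.

\begin{definition}
A unitary operator $V$ on $\F$ is {\em conserving} if $V\Omega=\Omega$, each $\F_n$ is invariant under $V$, and $V$ commutes with every $D_\tau$. A quantum channel (a completely positive trace-preserving map) on the trace class of $\F([0,T])$ is {\em causal} if, for each $t\in[0,T]$, the reduced output state on $[0,t]$ depends only on the reduced input state on $[0,t]$.
\end{definition}

\section{A special case: all atoms start in the ground state}\label{sec:special}

Fix two linewidths $\gamma_1\ne\gamma_2$ and an integer $n_0\ge2$. In the lemmas of this section, all operators are restricted to $\bigoplus_{n=1}^{n_0}\F_n$. We take $\cP$ to be the semigroup generated by the $D_{-\tau}$, $\tau\ge0$, and the $S_{\gamma,\omega}$ with $\gamma\in\{\gamma_1,\gamma_2\}$ and $\omega\in\R$. Four lemmas lead to Theorem \ref{thm:passive}. The second linewidth enters only through the first of them, which is proved in {\bf Appendix A}.

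\begin{lemma}\label{lem:disp}
For all real $\phi$ and $\lambda$, the operators $\Gamma(e^{\imath\phi})$ and $\Gamma(e^{\imath\lambda k^2})$ belong to $\oP$.
\end{lemma}

Strong dispersion keeps photons apart. It can therefore be used to weaken the nonlinearity in a controlled way.

\begin{lemma}\label{lem:weak}
Let $u_\lambda$ be unimodular multipliers with $\Gamma(u_\lambda),\Gamma(u_\lambda^\ast)\in\oP$. Let $v$ be a bounded multiplier such that $\|(u_\lambda-v)f\|_\infty\to0$ as $\lambda\to\infty$ for every test function $f$. Then, for each atom of linewidth $\gamma_1$,
\begin{equation}\label{eq:Sv}
S^v\triangleq\sum_J\big((v^\ast)^{\otimes J}C^Jv^{\otimes J}\big)\otimes G^{\otimes J^c}\ \in\ \oP .
\end{equation}
\end{lemma}

\textbf{Proof.} Replace $u_\lambda$ by $v$ one factor at a time and use \eqref{eq:sup}. This shows that $C_mu_\lambda^{\otimes m}\to C_mv^{\otimes m}$ on products of test functions, and hence strongly. The hypothesis also gives $(u_\lambda^\ast)^{\otimes m}\to(v^\ast)^{\otimes m}$ weakly. Since $u_\lambda^\ast Gu_\lambda=G$, Eq. \eqref{eq:cluster} shows that $\Gamma(u_\lambda^\ast)S_{\gamma_1,\omega}\Gamma(u_\lambda)\to S^v$ weakly. $\blacksquare$

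\begin{lemma}\label{lem:linear}
For every real $\theta\in L^\infty(\R)$ we have $\imath\sum_i\theta(k_i)\in\mathfrak l$. In particular, $\Gamma(u)\in\oP$ for every unimodular multiplier $u$.
\end{lemma}

\textbf{Proof.} Let $\gamma=\gamma_1$ and write $G_\omega$ for the function \eqref{eq:G}. The dispersive estimate $\|e^{\imath\lambda k^2}f\|_\infty\le c|\lambda|^{-1/2}\|f\|_{L^1}$ allows us to apply Lemma \ref{lem:weak} with $u_\lambda=e^{\imath\lambda k^2}$ and $v=0$. Hence $\Gamma(G_\omega)\in\oP$.

By the product formula for the sine,
\[
\lim_{M\to\infty}\prod_{|j|\le M}G_{\omega+j\delta}(k)
=\frac{\sin\big(\pi(k-\omega-\imath\gamma/2)/\delta\big)}{\sin\big(\pi(k-\omega+\imath\gamma/2)/\delta\big)}
=-e^{2\pi\imath(k-\omega)/\delta}+O(e^{-\pi\gamma/\delta}),
\]
where the error term is uniform in $k$ as $\delta\downarrow0$. Omit the factor $j=0$, compensate the exponential by a constant phase and by $D_{-2\pi/\delta}$, and let $\delta\downarrow0$. This gives $\Gamma(G_\omega^{-1})\in\oP$.

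Finally, $G_{\omega\mp\epsilon}/G_\omega=1\pm\imath\epsilon\,\theta_\omega+O(\epsilon^2)$ uniformly, where $\theta_\omega(k)=\gamma/((k-\omega)^2+\gamma^2/4)$. By Lemma \ref{lem:lie}, the assertion holds for each $\theta_\omega$. The Fourier transform of $\theta_0$ has no zeros, so no non-zero $L^1$ function annihilates all its translates. Their real span is therefore weak-$*$ dense in real $L^\infty$, and $\mathfrak l$ is weak-$*$ closed. $\blacksquare$

For an operator $A$ on $\F_2$, write $A^{(2)}\triangleq\sum_{i<j}A^{\{i,j\}}$. For $g\in C_c^\infty(\R)$, define a bounded self-adjoint operator on $\F_2$ by
\[
\widehat{A_g\psi}(k_1,k_2)\triangleq g(k_1)^\ast g(k_2)^\ast\int g(q)g(E-q)\hat\psi(q,E-q)\,dq .
\]
The operator $A_g^{(2)}$ is a Kerr interaction of the field filtered by $g$.

\begin{lemma}\label{lem:kerr}
For every $g\in C_c^\infty(\R)$ we have $\imath A_g^{(2)}\in\mathfrak l$.
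\end{lemma}

\textbf{Proof.} Fix an atom of linewidth $\gamma=\gamma_1$. Let $v=\epsilon g/r$, with $\epsilon>0$ so small that $\sup|v|<1$. The function
\[
u_\lambda\triangleq\frac{v+e^{\imath\lambda k^2}}{1+v^\ast e^{\imath\lambda k^2}}
=v+(1-|v|^2)\sum_{j\ge1}(-v^\ast)^{j-1}e^{\imath j\lambda k^2}
\]
is unimodular. Apply the $j$th term of the series to a test function $f$. The supremum norm of the result is at most $(\sup|v|)^{j-1}\|\hat f\|_{L^1}$, and it tends to zero as $\lambda\to\infty$ by the dispersive estimate. Lemmas \ref{lem:weak} and \ref{lem:linear} thus give $\Gamma(G^\ast)S^v\in\oP$. By Eqs. \eqref{eq:C2} and \eqref{eq:Sv} and the identity $G^\ast r=-r^\ast$,
\[
\Gamma(G^\ast)S^v=I-\epsilon^4\frac{\gamma^2}{2\pi}\big[(2z-\imath E)A_g\big]^{(2)}+O(\epsilon^6)
\]
in norm. Hence $-[(\gamma+2\imath\omega-\imath E)A_g]^{(2)}\in\mathfrak c$ for every $\omega$. Divide by $2|\omega|$ and let $\omega\to\pm\infty$ with $g$ fixed. Since $EA_g$ is bounded, we obtain $\mp\imath A_g^{(2)}\in\mathfrak c$. $\blacksquare$

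These generators suffice to prove the main result of the paper.

\begin{theorem}\label{thm:passive}
Let $\Lambda\subset(0,\infty)$ be a non-empty set of linewidths. The following statements are equivalent.
\begin{description}
\item[(i)] $\Lambda$ has at least two elements.
\item[(ii)] For every conserving unitary $V$, every compact set $\mathcal K\subset\F$ and every $\epsilon>0$, there are atoms $(\gamma^{(j)},\omega^{(j)})\in\Lambda\times\R$, $1\le j\le l$, and a delay $\tau\ge0$ such that
\[
\big\|S_{\gamma^{(l)},\omega^{(l)}}\cdots S_{\gamma^{(1)},\omega^{(1)}}\psi-D_\tau V\psi\big\|<\epsilon\qquad\text{for all }\psi\in\mathcal K .
\]
\end{description}
\end{theorem}

The proof is in {\bf Appendix B}.

\begin{remark}
Several features of the statement cannot be improved.
\begin{enumerate}
\item Any unitary operator that can be approximated as in (ii) is conserving, since the defining properties pass to strong limits. The delay cannot be dropped in general, as the non-causal target $V=D_{-1}$ shows.
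\item Approximation in operator norm is impossible in general. Take $V=(-1)^{N(N-1)/2}$ and suppose that the error in norm is $\epsilon$. By Eq. \eqref{eq:C2}, two photons scatter independently in the limit of large separation. On such states the cascade is within $2\epsilon$ of $D_\tau$, by its one-photon behaviour, and within $\epsilon$ of $-D_\tau$. Hence $\epsilon\ge2/3$. This is the kind of obstruction studied in \cite{XRF13}. Theorem \ref{thm:passive} shows that it places no limit on the fidelity for a prescribed compact set of inputs.
\item The two linewidths may be arbitrarily close. On the other hand, the proof uses arbitrarily large detunings, and both $l$ and $\tau$ depend on $V$, $\mathcal K$ and $\epsilon$.
\end{enumerate}
\end{remark}

\section{The general case}\label{sec:general}

We now allow all linewidths, and let the atoms start at time $0$ in any pure product state $e$. Fix $T>0$. A cascade with evolution $U$ defines the {\it cascade channel}
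\[
\rho\mapsto{\rm tr}_{\rm atoms}\big[U(T,0)(\ket e\bra e\otimes\rho)U(T,0)^\ast\big]
\]
on $\F([0,T])$. The lemmas below concern the larger space $\F([0,2T])$. In this section $\cP$ consists of the unimodular multiples of $I$ and the operators $\bra{e'}U(2T,0)\ket e$, over all cascades and all product unit vectors $e,e'$.

\begin{lemma}\label{lem:kick}
Let $U$ be the evolution of one atom, let $0<s_1<\dots<s_l<2T$, and let $V_1,\dots,V_l$ be contractions on $\C^2$. Then
\[
\bra0U(2T,s_l)V_l\cdots U(s_2,s_1)V_1U(s_1,0)\ket0\in\oP .
\]
\end{lemma}

\textbf{Proof.} We first obtain the Weyl displacement operators $W(f)$. Take an atom in the state $e=(\ket0+\zeta\ket1)/\sqrt2$ with $|\zeta|=1$. Put $e'=e^{-2\imath HT}e$ and $f(t)=\zeta e^{-\imath\omega t}/2$. Iteration of Eq. \eqref{eq:HP} in the interaction picture, with the usual bound for quantum stochastic integrals on exponential vectors \cite{P92}, gives
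\[
\bra{e'}U(2T,0)\ket e\,\ev(g)=\Big(I+\sqrt\gamma\int_0^{2T}(f\,dB^\ast-f^\ast dB)\Big)\ev(g)+O(\gamma)=W(\sqrt\gamma f)\ev(g)+O(\gamma),
\]
uniformly for $g$ in bounded sets. Telescoping over $\lfloor c/\sqrt\gamma\rfloor$ such atoms and letting $\gamma\to0$, we get $W(cf)\in\oP$ for all $c>0$. Sums of the functions $cf$ are dense in $L^2([0,2T])$. Hence every Weyl operator is in $\oP$.

Conjugating $U$ by $W(f)$ adds $f(t)^\ast L-f(t)L^\ast$ to the generator in Eq. \eqref{eq:ode}. Let $f$ equal $\alpha/(\epsilon\sqrt\gamma)$ on $[s,s+\epsilon]$ and vanish elsewhere. As $\epsilon\to0$, this inserts $\exp(\alpha^\ast\sigma_--\alpha\sigma_+)$ at time $s$, with convergence in the weak topology. These matrices generate ${\rm SU}(2)$, and several pulses may be used at once. As scalar phases are in $\cP$, the lemma holds for unitary $V_j$. Every contraction on $\C^2$ is a convex combination of unitaries, so it holds in general. $\blacksquare$

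A {\it pulse} on a compact interval $\Delta$ is a continuous, strictly positive unit vector of $L^2(\Delta)$.

\begin{lemma}\label{lem:move}
Let $\varphi,\varphi'$ be pulses on $\Delta,\Delta'\subset[0,2T]$, where $\Delta$ precedes $\Delta'$. There is a contraction $Y_\ast$ with $\Gamma(Y_\ast)\in\oP$ which maps $L^2(\Delta)$ unitarily onto $L^2(\Delta')$, sends $\varphi$ to $\varphi'$, vanishes on $L^2(\Delta')$, and is the identity outside $\Delta\cup\Delta'$. The projection onto the vacuum of $\F(\Delta)$ also belongs to $\oP$.
\end{lemma}

\textbf{Proof.} Take $\omega=0$. Diagonal unitaries $V_j$ in Lemma \ref{lem:kick} replace $L$ by $u(t)L$, for any unimodular step function $u$. In Eq. \eqref{eq:dyson} this inserts the factors $u(t_j)u(s_j)^\ast$. The resulting series is weak-$*$ continuous in $u$ on the unit ball of $L^\infty$, in which the unimodular step functions are dense. So the corresponding operator is in $\oP$ whenever $|u|\le1$. On each $\F_n$ it equals $I-\gamma\sum_iR_u^{\{i\}}+O(\gamma^2)$, where $R_u$ has kernel $u(t)u(s)^\ast1_{s<t}$. Taking powers and letting $\gamma\to0$, we get $\Gamma(e^{-cR_u})\in\oP$ for all $c>0$ and all bounded $u$.

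Put $\vartheta(t)=\int_0^t(\varphi^2+\varphi'^2)$ and $Yf=\dot\vartheta^{1/2}f\circ\vartheta$. Then $Y$ is an isometry of $L^2([0,2])$ onto $L^2(\Delta\cup\Delta')$, with $Y1_{[0,1]}=\varphi$ and $Y1_{[1,2]}=\varphi'$. For $u=\dot\vartheta^{1/2}e^{-\imath\lambda\vartheta}$ we have $R_u=YRY^\ast$, where $R$ has kernel $e^{-\imath\lambda(x-y)}1_{y<x}$ on $[0,2]$. The operator $e^{-\lambda^2R}$ is the restriction to $[0,2]$ of the causal filter with unimodular transfer function $\exp(\imath\lambda^2/(\lambda-k))$. As $\lambda\to\infty$ through multiples of $2\pi$, this function tends pointwise to $e^{\imath k}$. Thus $e^{-\lambda^2R}$ tends strongly to the truncated unit shift $D$, and we may take $Y_\ast=I-YY^\ast+YDY^\ast$.

If $\varphi'$ is omitted, the same construction on $[0,1]$ has $D=0$. This gives the vacuum projection. $\blacksquare$

We call $\Gamma(Y_\ast)$ a {\it move}. A {\it slot} is an interval $\Delta$ together with the qubit in $\F(\Delta)$ spanned by the vacuum and by one photon in the constant pulse.

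Consider $p$ input slots, followed by a working interval $Z$, followed by $p$ output slots, none of which overlap. Suppose that $Z$ and the output slots are in the vacuum. An operator {\it implements} a matrix $X$ on $(\C^2)^{\otimes p}$ if it takes each state $x$ of the input qubits to the state $Xx$ of the output qubits, leaves the vacuum in the input slots and in $Z$, and leaves any state of the rest of the field unchanged. We call $X$ {\it implementable} if, for every such arrangement of intervals, some element of $\oP$ implements it.

\begin{lemma}\label{lem:gate}
Every unitary matrix on finitely many qubits is implementable.
\end{lemma}

\textbf{Proof.} Implementability is preserved by limits, since $\oP$ is compact. It is preserved by products, since intermediate slots can be placed inside $Z$. By means of moves, it is also preserved by adding idle qubits and by permuting qubits.

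Choose adjacent intervals $Z_1,Z_2,Z_3$ in the interior of $Z$, where $Z_1$ and $Z_3$ have a fixed length $a$ and $Z_2$ may be empty. Take an atom with $\omega=0$. In Lemma \ref{lem:kick}, insert $\ket0\bra0$ on a mesh of size $\delta$ outside $Z_1\cup Z_2\cup Z_3$. By Eq. \eqref{eq:dyson}, the mesh intervals together contribute a factor $1+O(\delta)$. Hence $\bra0U_{Z_3}U_{Z_2}VU_{Z_1}\ket0\in\oP$ for every $2\times2$ unitary $V$, where the subscripts indicate the intervals of evolution. Follow this operator by the vacuum projection of $Z_1$.

Let $\varphi_\uparrow\propto e^{\gamma t/2}$ and $\varphi_\downarrow\propto e^{-\gamma t/2}$ be pulses on $Z_1$ and $Z_3$, and put $c=(1-e^{-\gamma a})^{1/2}$. By Eq. \eqref{eq:ode}, the stage $Z_1$ maps the field to the atom by
\[
\Omega\mapsto\ket0,\qquad\varphi_\uparrow\mapsto-c\ket1,
\]
and annihilates all states orthogonal to these two. On a vacuum input, the stage $Z_3$ maps the atom to the field by $\ket0\mapsto\Omega$ and $\ket1\mapsto c\,\varphi_\downarrow$.

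First let $Z_2$ be empty. Move an input slot to $\varphi_\uparrow$, apply the operator just described, and move $\varphi_\downarrow$ to the output slot. A weak cluster point as $\gamma\to\infty$ implements $V\,{\rm diag}(1,-1)$. So every one-qubit unitary is implementable. Moreover, the implementing operator annihilates all states of the input interval that are orthogonal to its qubit.

Next let $V={\rm diag}(1,-1)$, let $Z_2$ have length $\epsilon^2/\gamma$, and move a second qubit into the slot $Z_2$ beforehand. By Eq. \eqref{eq:ode} with constant $f$ and $g$, the compression of $U_{Z_2}$ to the atom and this qubit does not depend on $\gamma$ and equals
\[
X_\epsilon=I+\epsilon(\sigma_-\otimes\sigma_+-\sigma_+\otimes\sigma_-)+O(\epsilon^2).
\]
The compression is carried out by taking $Z_2$ to the second output slot with the identity gate of the previous paragraph. Letting $\gamma\to\infty$ shows that $X_\epsilon$ is implementable. So is the entangling gate $\exp(\frac\pi4(\sigma_-\otimes\sigma_+-\sigma_+\otimes\sigma_-))$, which is a limit of powers of $X_\epsilon$. One entangling two-qubit gate and all one-qubit gates generate all unitaries \cite{BDD02}. $\blacksquare$

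\begin{theorem}\label{thm:general}
Let $\Phi$ be a quantum channel on $\F([0,T])$. There is a sequence of cascade channels $\Phi_M$, with arbitrary linewidths and frequencies and with pure product initial states, such that
\[
\|\Phi_M(\rho)-\Phi(\rho)\|_1\to0\qquad\text{for every state }\rho,
\]
if and only if $\Phi$ is causal.
\end{theorem}

The proof is in {\bf Appendix C}.

\begin{remark}
Two points about the scope of this result deserve mention.
\begin{enumerate}
\item All the atoms have constant coefficients. The control pulses in Lemma \ref{lem:kick} are radiated by upstream atoms, and Lemma \ref{lem:hull} removes all averaging and postselection.
\item The theorem concerns the map on the field, not the internal variables of a target system. It uses initial atomic coherence as a time reference, and hence does not imply Theorem \ref{thm:passive}.
\end{enumerate}
\end{remark}

\section{Examples}\label{sec:example}

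In Scenarios 1--3 we exhibit conserving unitaries. By Theorem \ref{thm:passive}, each is approximated by ground-state atoms of two given linewidths, up to a delay and on any compact set of inputs. Let $N_a,N_b$ count the photons in two disjoint frequency bands, and let $E_b$ be the total frequency in the second band.

{\bf Scenario 1.} The operator $V=e^{\imath\phi N(N-1)/2}$ is an ideal Kerr gate, which changes the phase of each number state of a pulse and leaves its shape intact. The operator $V=(-1)^{N_aN_b}$ is a controlled-$Z$ gate between photons that travel in the same direction in the same channel.

{\bf Scenario 2.} The operator $V=e^{\imath sNE}$ delays the $n$-photon component of a pulse by $ns$. For large $s$ it is a photon-number sorter. The operator $V=e^{\imath sN_aE_b}$ delays a probe in the second band by $sN_a$, and leaves unchanged every signal of definite photon number in the first band. For large $s$, timing the probe is thus a QND measurement of $N_a$.

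{\bf Scenario 3.} Choose $a_1,\dots,a_{2p}>0$ so that the bands of half-width $\delta$ around the points $\pm a_j$ are disjoint. Encode the $j$th of $p$ qubits in a pair of photons, lying in the bands $\pm a_{2j-1}$ for the value $0$ and in the bands $\pm a_{2j}$ for the value $1$. With frequencies measured from the band centres, these states form the subspace $(\C^2)^{\otimes p}\otimes L^2([-\delta,\delta]^{2p})$, on which $E$ acts only through the second factor. For any $p$-qubit unitary $X$, the operator $X\otimes I$, extended by the identity, is therefore conserving. Hence a static cascade can approximate any quantum circuit.

{\bf Scenario 4.} Consider an $n$-level system with one accessible field, any number of unobserved vacuum baths, and an initial state independent of the input. Its channel on $[0,T]$ is causal, so Theorem \ref{thm:general} applies. This covers all the systems classified in \cite{ZP20}. It applies equally to linear systems with one accessible field, including the back-action evading systems of \cite{TC12}.

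\section{Conclusion}\label{sec:con}

We have characterized the input-output maps that can be approximated by ideal single-channel cascades of two-level atoms with free transition frequencies. Ground-state atoms of two linewidths give all conserving unitaries, up to delays. Atoms of arbitrary linewidths in pure product states give all causal channels on a finite interval. The proofs involve several nested limits and provide no useful estimate of the length of the cascade. It remains open how this length grows with the accuracy, what is possible with bounded detunings, and how much loss can be tolerated.

\bigskip
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\noindent{\bf Appendix A.}

{\bf Proof of Lemma \ref{lem:disp}.} Let $\xi$ be a random variable with a smooth density $\varrho$ supported in $[1,2]$. Let $(\gamma,\nu)$ equal $(\gamma_1,\xi)$ with probability $p_1$ and $(\gamma_2,-\xi)$ with probability $p_2=1-p_1$. For small $h>0$, let $S$ and $G$ belong to the random atom of linewidth $\gamma$ and frequency $\omega=\nu/h$. Put $a_j=\Ex[\gamma\nu^{-j}]$ and $Q=\sum_ik_i^2$. We work on $\F_n$ with $n\le n_0$, and $\psi$ denotes a symmetric test function.

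{\it Step 1: norm estimates.} For $\eta=\eta(\gamma,\nu)$ smooth in $\nu$, integration by parts in $\nu$ gives
\begin{equation}\label{eq:decay}
\big|\Ex[\eta\,e^{-z|\ell|}]\big|\le c_d\|\eta\|_{C^d}(1+|\ell|/h)^{-d}\qquad\text{for every }d .
\end{equation}
The same bound holds, with an extra factor $|\ell|$, when $e^{-z|\ell|}$ is replaced by $e^{-z|\ell|}-e^{-\imath\omega|\ell|}$. By Eq. \eqref{eq:K}, it follows that $\|\Ex[\eta K_m]\|\le c\,h^m\|\eta\|_{C^{m+1}}$ and that
\[
\Ex K_1=\imath ha_1+h\mu(hk)+O(h^2),\qquad
\mu(q)\triangleq\int_0^\infty\Ex[\gamma e^{-\imath\nu x}](1-e^{\imath qx})\,dx .
\]
The function $\mu$ is Lipschitz and $\mu(0)=0$. By Fourier inversion,
\begin{equation}\label{eq:remu}
{\rm Re}\,[\mu(q)+\mu(-q)]=-\pi\,\Ex[\gamma]\,\varrho(|q|).
\end{equation}
Put $\zeta=G(0)^{-n}$. Then $\zeta=1-\imath nh\gamma/\nu+O(h^2)$ in every $C^d$ norm. Consequently, in operator norm,
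\begin{equation}\label{eq:norm}
\Ex S=I+\imath nha_1+h\sum_i\mu(hk_i)+O(h^2),\qquad
\Ex[\zeta S]=I+h\sum_i\mu(hk_i)+O(h^2).
\end{equation}

{\it Step 2: constant phases.} Take $p_1=1$, so that $a_1>0$. By Eq. \eqref{eq:norm}, $(\Ex S)\psi=e^{\imath nha_1}\psi+O(h^2)$. Since $\Ex S\in\oP$ is a contraction, its $\lfloor\phi/(ha_1)\rfloor$th power tends strongly to $\Gamma(e^{\imath\phi})$ for each $\phi\ge0$. This proves the first assertion.

From now on we choose the probabilities so that
\begin{equation}\label{eq:balance}
p_1\gamma_1^2=p_2\gamma_2^2\triangleq\beta .
\end{equation}
Then $a_2>0$ and $a_3=\beta(\gamma_1^{-1}-\gamma_2^{-1})\Ex[\xi^{-3}]\ne0$. By the first assertion,
\[
F_h\triangleq D_{-a_2h^2}\,\Ex\big[\Gamma(G(0)^{-1})S\big]\in\oP .
\]
On $\F_n$ the expectation in this formula is $\Ex[\zeta S]$.

{\it Step 3: the linear part.} For bounded $k$ and small $h$, we have $G(k)=\exp\big(2\imath\arctan\frac{\gamma}{2(\omega-k)}\big)$. Taylor expansion gives
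\begin{equation}\label{eq:lin}
\Ex[\zeta\,\Gamma(G)]\psi=\psi+\imath(h^2a_2E+h^3a_3Q)\psi+O(h^4).
\end{equation}

{\it Step 4: the nonlinear part.} The operator $S-\Gamma(G)$ is the sum \eqref{eq:S} over $|J|\ge2$, with $\chi$ replaced by $\chi-1$. For fixed $\ell$, the function $\chi-1$ is supported in the union of the strips $|t_i-t_j|\le|\ell|$. Any translate of a given Schwartz function has $L^2$ norm $O(|\ell|^{1/2})$ on these strips. By \eqref{eq:decay}, a term with $|J|=m$ therefore contributes $O(h^{m+1/2})$ to $\Ex[\zeta(S-\Gamma(G))]\psi$.

For $J=\{i,j\}$, replace $\zeta$ by $1$, $e^{-z|\ell|}$ by $e^{-\imath\omega|\ell|}$, and $\psi(t-\ell)$ by $\psi(t)$. The error of each replacement carries an extra factor $h$ or $|\ell|$, and so is $O(h^{7/2})$. The two intervals overlap exactly when the one that ends later is longer than $|t_i-t_j|$. With $x=(t_i-t_j)/h$, what remains is thus $\psi(t)$ multiplied by
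\[
-h^2\int_0^\infty\!\!\int_{|x|}^\infty\Ex[\gamma^2e^{-\imath\nu(y_1+y_2)}]\,dy_2\,dy_1
=h^2\,\Ex[\gamma^2\nu^{-2}e^{-\imath\nu|x|}]
=2h^2\beta\,\Ex[\xi^{-2}\cos\xi x].
\]
The last equality is the cancellation enforced by Eq. \eqref{eq:balance}.

For a bounded even function $w$ supported in $1\le|q|\le2$, define the symmetric function
\[
\mathcal R_w\psi\triangleq\sum_{i<j}\Big(\int w(q)e^{-\imath q(t_i-t_j)/h}dq\Big)\psi .
\]
With $b(q)\triangleq\beta q^{-2}\varrho(|q|)$, we have shown that
\begin{equation}\label{eq:nonlin}
\Ex[\zeta(S-\Gamma(G))]\psi=h^2\mathcal R_b\psi+O(h^{7/2}).
\end{equation}

{\it Step 5: a corrector.} The Fourier transform of the term $(i,j)=(1,2)$ of $\mathcal R_w\psi$ is
\[
\int w(q)\,\hat\psi(k_1-q/h,\ k_2+q/h,\ k_3,\dots,k_n)\,dq .
\]
Even with the integrand replaced by its modulus, this is $O(h)$ and is supported on a set of measure $O(1/h)$, on which $E$ is bounded uniformly in $h$. So $\|\mathcal R_w\psi\|=O(h^{1/2})$. Put $\tilde\mu(q)=\mu(q)+\mu(-q)$. On the support of the integrand, $\sum_i\mu(hk_i)=\tilde\mu(q)+O(h)$. Eq. \eqref{eq:norm} now gives
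\begin{equation}\label{eq:corr}
\Ex[\zeta S]\,h\mathcal R_w\psi=h\mathcal R_w\psi+h^2\mathcal R_{\tilde\mu w}\psi+O(h^{7/2}).
\end{equation}
Choose $w=-b/\tilde\mu$ where $\varrho(|q|)>0$, and $w=0$ elsewhere. This function is even, and it is bounded by Eq. \eqref{eq:remu}.

Put $\mathcal J_h\psi=\psi+h\mathcal R_w\psi$. When Eqs. \eqref{eq:lin}, \eqref{eq:nonlin} and \eqref{eq:corr} are added, the terms $\pm h^2\mathcal R_b\psi$ cancel. The factor $D_{-a_2h^2}$ then removes the term $\imath h^2a_2E\psi$, and changes the corrector by $O(h^{7/2})$. Therefore
\[
F_h\mathcal J_h\psi=\mathcal J_h\psi+\imath h^3a_3Q\psi+O(h^{7/2})=\mathcal J_he^{\imath h^3a_3Q}\psi+O(h^{7/2}).
\]
The constants depend only on the support of $\hat\psi$ and on finitely many of its derivatives. The estimate is thus uniform over the functions $e^{\imath sQ}\psi$ with $s$ bounded.

Suppose that $\lambda/a_3>0$, and telescope over $M=\lfloor\lambda/(a_3h^3)\rfloor$ steps. Since $F_h$ is a contraction and the corrector is $O(h^{3/2})$,
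\[
F_h^M\psi=e^{\imath\lambda Q}\psi+O(h^{1/2}).
\]
Test functions are dense, so $\Gamma(e^{\imath\lambda k^2})=e^{\imath\lambda Q}\in\oP$. Interchanging $\gamma_1$ and $\gamma_2$ reverses the sign of $a_3$ and gives the remaining values of $\lambda$. $\blacksquare$

\bigskip
\noindent{\bf Appendix B.}

{\bf Proof of Theorem \ref{thm:passive}.} (i)$\Rightarrow$(ii). All the operators involved are isometries that fix $\Omega$. We may therefore assume that $\mathcal K$ is a finite subset of $\bigoplus_{n=1}^{n_0}\F_n$. Let $\M_n$ be the algebra of bounded operators on $\F_n$ that commute with all delays, and let $\M=\bigoplus_{n=1}^{n_0}\M_n$. By Lemma \ref{lem:lie}, $\mathfrak L\triangleq\mathfrak l+\imath\mathfrak l$ is a weak-$*$ closed complex Lie subalgebra of $\M$.

It suffices to prove that $\mathfrak L=\M$. Indeed, the restriction of $V$ is $e^A$ for some skew-adjoint $A\in\M$. Then $A\in\mathfrak l$, so $V\in\oP$. Lemma \ref{lem:hull} gives (ii), because delays commute with scattering operators.

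{\it Step 1: a density criterion.} For $n\ge2$, let $\Sigma_n=\{(k,q)\in\R^{2n}:\sum_ik_i=\sum_iq_i\}$. For $a\in C_c(\Sigma_n)$, let ${\rm Op}(a)\in\M_n$ be the compression to $\F_n$ of the operator
\[
\hat\psi\mapsto\int_{\sum q_i=\sum k_i}a(k,q)\hat\psi(q)\,dq_2\cdots dq_n .
\]
Call $a$ a {\it product kernel} if $a(k,q)=\prod_if_i(k_i)g_i(q_i)$ with $f_i,g_i\in C_c^\infty(\R)$. Let $\mathcal V$ be a weak-$*$ closed subspace of $\M_n$. Suppose that, for almost every point of $\Sigma_n$, it contains ${\rm Op}(a)$ for all product kernels whose factors are supported sufficiently near the coordinates of that point. We claim that $\mathcal V=\M_n$.

Separating $E$ from the relative frequencies identifies $\M_n$ with $L^\infty(\R;\mathcal B(\mathcal H))$, where $\mathcal H$ is the symmetric $L^2$ space of the hyperplane $\sum_ik_i=0$. A weak-$*$ continuous functional on $\M_n$ is an integrable function of $E$ with values in the trace class. Trace-class operators have square-integrable kernels. So the functional is determined by a locally integrable function $\kappa$ on $\Sigma_n$, and its value on ${\rm Op}(a)$ is $\int a\kappa$. If it annihilates $\mathcal V$, then $\kappa$ vanishes almost everywhere on an open set of full measure, because products of one-variable functions span a dense space. The functional is then zero, and the claim follows from the Hahn--Banach theorem.

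{\it Step 2: two-photon interactions.} By polarization in $g$, the complex span of the $A_g$ contains ${\rm Op}(a)$ for every product kernel on $\Sigma_2$. The map $A\mapsto A^{(2)}$ is weak-$*$ continuous. Step 1 and Lemma \ref{lem:kerr} give $A^{(2)}\in\mathfrak L$ for all $A\in\M_2$.

{\it Step 3: conditioning on the other photons.} Partition the frequency axis into finitely many measurable sets, and let $N_a$ count the photons in the $a$th set. By Lemma \ref{lem:linear} and Step 2, all the $N_a$ and all the products $N_aN_b$ lie in $\mathfrak L$. Let $P_\nu$ be the projection on which $N_a=\nu_a$ for every $a$. Each $X\in\mathfrak L$ is a finite sum of blocks $P_\nu XP_\mu$. Such a block is a joint eigenvector of the maps $[N_a,\cdot\,]$ and $[N_aN_b,\cdot\,]$, with eigenvalues
\[
d_a=\nu_a-\mu_a,\qquad e_{ab}=d_ad_b+d_a\mu_b+d_b\mu_a .
\]
If some $d_a\ne0$, then $e_{aa}$ determines $\mu_a$, and the $e_{ab}$ determine the other $\mu_b$. So the eigenvalues determine $(\nu,\mu)$ whenever $\nu\ne\mu$. A suitable polynomial in these maps isolates the block, and hence
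\[
P_\nu XP_\mu\in\mathfrak L\qquad\text{for all }X\in\mathfrak L\text{ and }\nu\ne\mu .
\]

{\it Step 4: $n$-photon interactions.} Fix $2\le n\le n_0$. We let the first photon exchange frequency with each of the others in turn. For a point $(k^0,q^0)\in\Sigma_n$, put
\[
c_j=q_1^0+\sum_{i=2}^j(q_i^0-k_i^0),\qquad1\le j\le n,
\]
so that $c_1=q_1^0$ and $c_n=k_1^0$. The numbers $c_1,\dots,c_n,q_2^0,\dots,q_n^0,k_2^0,\dots,k_n^0$ are distinct linear forms on $\Sigma_n$. At almost every point they therefore take distinct values. Surround each such value $x$ by an open interval $\Delta(x)$, keeping these intervals disjoint, and complete them to a finite partition.

Let $\nu^j$ be the occupation vector with exactly one photon in each side of the box
\[
\Delta(c_j)\times\Delta(k_2^0)\times\dots\times\Delta(k_j^0)\times\Delta(q_{j+1}^0)\times\dots\times\Delta(q_n^0),
\]
and no other photons. Identify the range of $P_{\nu^j}$ with the $L^2$ space of this box. Let $f_i$ and $g_i$ be supported near $k_i^0$ and $q_i^0$. For $2\le j\le n$, let $A_j\in\M_2$ map $L^2(\Delta(c_{j-1})\times\Delta(q_j^0))$ to $L^2(\Delta(c_j)\times\Delta(k_j^0))$ by
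\[
(A_j\phi)(c,k)=f_j(k)\int g_j(q)\,\phi(c+k-q,q)\,dq,
\]
and let it vanish on the orthogonal complement. For $j=2$, also multiply the input by $g_1$ in its first variable. For $j=n$, also multiply the output by $f_1$ in its first variable.

By Steps 2 and 3, $X_j\triangleq P_{\nu^j}A_j^{(2)}P_{\nu^{j-1}}\in\mathfrak L$. This operator acts as $A_j$ on the variables $1$ and $j$. Since the $\nu^j$ are distinct,
\[
X_n\cdots X_3X_2=[X_n,[\cdots[X_3,X_2]\cdots]]\in\mathfrak L\cap\M_n .
\]
If the supports of the $f_i$ and $g_i$ are small enough, the intermediate frequencies of the first photon automatically lie in the intervals $\Delta(c_j)$. The product is then $n!\,{\rm Op}(a)$ with $a=\prod_if_i(k_i)g_i(q_i)$. By Step 1, $\M_n\subset\mathfrak L$.

Finally, subtracting from $\sum_i\theta(k_i)$ its components in $\M_2,\dots,\M_{n_0}$ shows that $\M_1\subset\mathfrak L$. Hence $\mathfrak L=\M$.

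(ii)$\Rightarrow$(i). Suppose that $\Lambda=\{\gamma\}$. We use the known two-photon bound states \cite{RY84,MCC20}. Let $\mathcal B\subset\F_2$ be the closed subspace of vectors with $\hat\psi=F(E)\,b$, where $F\in L^2(\R)$ and $b=4/((k_1-k_2)^2+\gamma^2)$. Put $a=(E+\imath\gamma)/2$. A residue calculation in Eq. \eqref{eq:C2} and partial fractions give, at fixed $E$,
\[
C_2b=-2\gamma r(a)r(k_1)r(k_2),\qquad
G(k_1)G(k_2)\,b=b-2\gamma r(a)\big(b-r(k_1)r(k_2)\big).
\]
So $S_{\gamma,\omega}b=(1-2\gamma r(a))b$ for every $\omega$. Every cascade and every delay therefore preserves $\mathcal B$. The conserving unitary $\Gamma(e^{\imath k^2})$ does not preserve $\mathcal B$, so (ii) fails. $\blacksquare$

\bigskip
\noindent{\bf Appendix C.}

{\bf Proof of Theorem \ref{thm:general}.} In the factorization $U(T,0)=U(T,t)U(t,0)$, the two factors act on the field only after and only before time $t$, respectively. Hence cascade channels are causal, and so are their pointwise limits. Conversely, let $\Phi$ be causal.

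{\it Step 1: reduction to qubits.} For $M\ge2$, divide $[0,T+T/M]$ into $M+1$ cells of length $T/M$. Split the $j$th cell into a slot $\Delta_j$, followed by a gap $Z_j$ of length $T/M^2$. Let $\iota_j$ embed $\C^2$ in the Fock space of this cell as the qubit of $\Delta_j$, with the vacuum in $Z_j$. Put $\iota=\iota_1\otimes\dots\otimes\iota_M$. If $\varphi_j$ is the constant pulse on $\Delta_j$, then for continuous $f$,
\[
\|\iota^\ast\ev(f)\|^2=\prod_{j=1}^M\big(1+|\langle\varphi_j,f\rangle|^2\big)\to e^{\|f\|^2}=\|\ev(f)\|^2 .
\]
Thus $\iota\iota^\ast\to I$ strongly on $\F([0,T])$. Define channels $\mathcal E(\rho)=\iota\rho\iota^\ast$ and $\mathcal R=\bigotimes_{j\le M}\mathcal R_j$, where
\[
\mathcal R_j(\rho)=\iota_j^\ast\rho\,\iota_j+{\rm tr}[(I-\iota_j\iota_j^\ast)\rho]\,\ket0\bra0 .
\]
The channel $\mathcal E\mathcal R$ fixes every state supported in the range of $\iota$. It therefore tends pointwise to the identity.

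For the $M$-qubit channel $\Psi=\mathcal R\Phi\mathcal E$, the reduced state of the first $j$ outputs depends only on that of the first $j$ inputs, for each $j$. By the realization theorem of \cite{KW05,CDP09}, any such channel is obtained from a finite register of qubits, initially in the state $\ket{0\cdots0}$, as follows. For $j=1,\dots,M$ in turn, a unitary $V_j$ acts on the $j$th qubit and the register. The register is then discarded.

{\it Step 2: implementation.} In the first half of each gap, reserve one signal slot and a set of register slots. First move each $\Delta_j$, $j\le M$, to the signal slot of $Z_j$. Then implement $V_1,\dots,V_M$ in turn by Lemma \ref{lem:gate}. For $V_j$, the input slots are those of $Z_j$, and the working interval is the second half of $Z_j$. The output slots are $\Delta_{j+1}$ and the register slots of $Z_{j+1}$.

The product $K\in\oP$ of all these operators is isometric on the finite-dimensional space $\mathcal H_M={\rm Range}(\iota)\otimes\Omega$. It leaves the last output qubit and the register after time $T$. Let $\mathcal D$ be the channel on $\F([0,T])$ that delays by $T/M$, admitting vacuum at the beginning and discarding the end. On states supported in $\mathcal H_M$, applying $K$ and restricting to $[0,T]$ gives the same result as the channel
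\[
\widetilde\Phi_M\triangleq\mathcal D\mathcal E\Psi\mathcal R=\mathcal D(\mathcal E\mathcal R)\Phi(\mathcal E\mathcal R).
\]
By Step 1 and the strong continuity of delays, $\widetilde\Phi_M\to\Phi$ pointwise.

{\it Step 3: passage to a cascade.} By Lemma \ref{lem:hull}, there is $P=\bra{e'}U(2T,0)\ket e\in\cP$ with $\|(P-K)|_{\mathcal H_M}\|\le1/M$. For a unit vector $\psi\in\mathcal H_M$,
\[
\|U(2T,0)(e\otimes\psi)-e'\otimes K\psi\|^2=2-2{\rm Re}\langle K\psi,P\psi\rangle\le2/M .
\]
The evolution after time $T$ does not change the reduced state of the field on $[0,T]$. Hence the channel $\Phi_M$ of this cascade differs from $\widetilde\Phi_M$ by $O(M^{-1/2})$ in trace norm, uniformly on states supported in the range of $\iota$. Since $\iota\iota^\ast\to I$ strongly, $\Phi_M\to\Phi$ pointwise. $\blacksquare$

\begin{thebibliography}{99}\small

\bibitem{AP06} S. Attal and Y. Pautrat, From repeated to continuous quantum interactions, {\it Ann. Henri Poincar\'e} 7 (2006), 59--104.

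\bibitem{BDD02} M. J. Bremner et al., Practical scheme for quantum computation with any two-qubit entangling gate, {\it Phys. Rev. Lett.} 89 (2002), 247902.

\bibitem{BC16} D. J. Brod and J. Combes, Passive CPHASE gate via cross-Kerr nonlinearities, {\it Phys. Rev. Lett.} 117 (2016), 080502.

\bibitem{CDP09} G. Chiribella, G. M. D'Ariano and P. Perinotti, Theoretical framework for quantum networks, {\it Phys. Rev. A} 80 (2009), 022339.

\bibitem{CCS13} C. Chudzicki, I. L. Chuang and J. H. Shapiro, Deterministic and cascadable conditional phase gate for photonic qubits, {\it Phys. Rev. A} 87 (2013), 042325.

\bibitem{FJP04} J. D. Franson, B. C. Jacobs and T. B. Pittman, Quantum computing using single photons and the Zeno effect, {\it Phys. Rev. A} 70 (2004), 062302.

\bibitem{GJ09} J. Gough and M. R. James, The series product and its application to quantum feedforward and feedback networks, {\it IEEE Trans. Automat. Control} 54 (2009), 2530--2544.

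\bibitem{GZP26} J. Gu, G. Zhang and I. R. Petersen, On the structure of quantum finite-level systems: decoherence-free subsystems, quantum nondemolition variables, and back-action-evading measurements, arXiv:2610.30616 (2026).

\bibitem{KG19} W. Konyk and J. Gea-Banacloche, Passive, deterministic photonic conditional-PHASE gate via two-level systems, {\it Phys. Rev. A} 99 (2019), 010301.

\bibitem{KW05} D. Kretschmann and R. F. Werner, Quantum channels with memory, {\it Phys. Rev. A} 72 (2005), 062323.

\bibitem{K69} T. G. Kurtz, Extensions of Trotter's operator semigroup approximation theorems, {\it J. Funct. Anal.} 3 (1969), 354--375.

\bibitem{LVR25} T. Levy-Yeyati, C. Vega, T. Ramos and A. Gonz\'alez-Tudela, Passive photonic CZ gate with two-level emitters in chiral multimode waveguide QED, {\it PRX Quantum} 6 (2025), 010342.

\bibitem{LB99} S. Lloyd and S. L. Braunstein, Quantum computation over continuous variables, {\it Phys. Rev. Lett.} 82 (1999), 1784--1787.

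\bibitem{MCC20} S. Mahmoodian, G. Calaj\'o, D. E. Chang, K. Hammerer and A. S. S{\o}rensen, Dynamics of many-body photon bound states in chiral waveguide QED, {\it Phys. Rev. X} 10 (2020), 031011.

\bibitem{N10} H. I. Nurdin, On synthesis of linear quantum stochastic systems by pure cascading, {\it IEEE Trans. Automat. Control} 55 (2010), 2439--2444.

\bibitem{NGP16} H. I. Nurdin, S. Grivopoulos and I. R. Petersen, The transfer function of generic linear quantum stochastic systems has a pure cascade realization, {\it Automatica} 69 (2016), 324--333.

\bibitem{NJD09} H. I. Nurdin, M. R. James and A. C. Doherty, Network synthesis of linear dynamical quantum stochastic systems, {\it SIAM J. Control Optim.} 48 (2009), 2686--2718.

\bibitem{OZ17} M. Oszmaniec and Z. Zimbor\'as, Universal extensions of restricted classes of quantum operations, {\it Phys. Rev. Lett.} 119 (2017), 220502.

\bibitem{P92} K. R. Parthasarathy, {\it An Introduction to Quantum Stochastic Calculus}, Birkh\"auser, 1992.

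\bibitem{P11} I. R. Petersen, Cascade cavity realization for a class of complex transfer functions arising in coherent quantum feedback control, {\it Automatica} 47 (2011), 1757--1763.

\bibitem{PCM26} L. A. Pettersson, V. R. Christiansen, K. M{\o}lmer and A. S. S{\o}rensen, High fidelity photon-photon gates by scattering off a two-level quantum emitter, arXiv:2603.10805 (2026).

\bibitem{RY84} V. I. Rupasov and V. I. Yudson, Exact Dicke superradiance theory: Bethe wavefunctions in the discrete atom model, {\it Sov. Phys. JETP} 59 (1984), 478.

\bibitem{SLS22} B. Schrinski, M. Lamaison and A. S. S{\o}rensen, Passive quantum phase gate for photons based on three level emitters, {\it Phys. Rev. Lett.} 129 (2022), 130502.

\bibitem{S06} J. H. Shapiro, Single-photon Kerr nonlinearities do not help quantum computation, {\it Phys. Rev. A} 73 (2006), 062305.

\bibitem{SF07} J.-T. Shen and S. Fan, Strongly correlated two-photon transport in a one-dimensional waveguide coupled to a two-level system, {\it Phys. Rev. Lett.} 98 (2007), 153003.

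\bibitem{SAL09} M. Stobi\'nska, G. Alber and G. Leuchs, Perfect excitation of a matter qubit by a single photon in free space, {\it EPL} 86 (2009), 14007.

\bibitem{TC12} M. Tsang and C. M. Caves, Evading quantum mechanics: engineering a classical subsystem within a quantum environment, {\it Phys. Rev. X} 2 (2012), 031016.

\bibitem{XRF13} S. Xu, E. Rephaeli and S. Fan, Analytic properties of two-photon scattering matrix in integrated quantum systems determined by the cluster decomposition principle, {\it Phys. Rev. Lett.} 111 (2013), 223602.

\bibitem{YLP22} F. Yang, M. M. Lund, T. Pohl, P. Lodahl and K. M{\o}lmer, Deterministic photon sorting in waveguide QED systems, {\it Phys. Rev. Lett.} 128 (2022), 213603.

\bibitem{ZGPG18} G. Zhang, S. Grivopoulos, I. R. Petersen and J. E. Gough, The Kalman decomposition for linear quantum systems, {\it IEEE Trans. Automat. Control} 63 (2018), 331--346.

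\bibitem{ZP20} G. Zhang and I. R. Petersen, Structural decomposition for quantum two-level systems, {\it Automatica} 113 (2020), 108751.

\end{thebibliography}

\end{document}
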